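# The Price of Plain Geodesic Convexity in the Wasserstein Proximal Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein proximal gradient algorithm minimizes the sum of a convex $L$-smooth potential energy and a nonsmooth term $\mathcal H$. If $\mathcal H$ is convex along generalized geodesics, its error after $n$ steps of size $\gamma<1/L$ is at most $W^2(\mu_0,\mu_\star)/(2\gamma n)$. We determine what becomes of this bound when $\mathcal H$ is only convex along geodesics. In the worst case over all dimensions, the constant $1/2$ must be replaced by
$$\exp\big(\Theta\big((1-\gamma L)^{-1/4}\big)\big)\qquad\text{as }\gamma L\to1 .$$
Our main result is the lower bound. For every $\alpha\in(0,1)$, we construct high dimensional examples whose error stays above a multiple of $n^{-\alpha}$ for a number of iterations that is superpolynomial in $1/(1-\gamma L)$. A matching upper bound shows that the exponent $1/4$ is exact.

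## 1 Introduction

Many sampling and inference tasks take the form
$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathcal G(\mu):=\int V\,d\mu+\mathcal H(\mu),\tag{1}$$
where $V$ is convex and $L$-smooth and $\mathcal H$ is nonsmooth. The Forward Backward (FB) scheme alternates a gradient step on $V$ with a Wasserstein proximal step on $\mathcal H$. Wibisono [16] studied it for the entropy. Salim, Korba and Luise [11] proved that
$$\mathcal G(\mu_n)-\mathcal G(\mu_\star)\le\frac{W^2(\mu_0,\mu_\star)}{2\gamma n}\qquad\text{for all }\gamma<1/L,\tag{2}$$
under the key assumption that $\mathcal H$ is convex along *generalized* geodesics.

**Motivation.** The intrinsic notion of convexity in the Wasserstein space is convexity along ordinary geodesics. The difference matters when $\mathcal H$ restricts $\mu$ to a geodesically convex family, as in variational inference. Indeed, the proof of (2) uses generalized geodesics based at the output of the gradient step, which usually lies outside the family. We ask how far (2) extends under the intrinsic assumption.

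**Related works.** Convexity along generalized geodesics also underlies the Gaussian [5], inexact [4] and accelerated [10, 14] versions of the scheme, and the contractivity of the proximal operator [18]. Di Marino, Farinelli and Naldi [3] compare the notions of convexity, and show that projections on geodesically convex sets can be multivalued and discontinuous.

Under ordinary convexity, a classical argument [9] gives (2), up to a constant, with $W(\mu_0,\mu_\star)$ replaced by $\sup_nW(\mu_n,\mu_\star)$. See [17] for Wasserstein rates under a radius assumption. The difficulty is to bound this supremum. The analyses of proximal methods on curved spaces in [7, 15] use two sided curvature bounds, which the Wasserstein space lacks.

For the pure proximal scheme ($V=0$), ordinary convexity is known to suffice for approximating the gradient flow [12, 8, 6]. The obstruction we find comes from the interaction of the two steps.

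**Contributions.** Let $\eta=1-\gamma L$, and let $\mathcal H$ be convex along geodesics.

- For small $\eta$, we construct examples on which the scheme is slower than a prescribed power $n^{-\alpha}$ during $\exp(c_\alpha\eta^{-1/4})$ iterations (Theorem 1). The potential is a squared hinge, and the dimension grows as $\eta\to0$. Hence (2) cannot be repaired by any dimension free factor polynomial in $1/\eta$.
- We prove that (2) holds with the constant $\exp(C\eta^{-1/4})$ in every dimension (Theorem 2). The construction is therefore optimal up to the constant in the exponent.

Section 2 fixes notations and Section 3 states the results. Sections 4 and 5 prove the lower and the upper bound.

## 2 Preliminaries

We write $W$ for the 2-Wasserstein distance, and $\mathcal P_2^r(\mathbb R^d)$ for the absolutely continuous measures in $\mathcal P_2(\mathbb R^d)$. By Brenier's theorem [1, Section 6.2.3], if $\mu\in\mathcal P_2^r(\mathbb R^d)$, the optimal coupling of $\mu$ with any $\nu$ is unique and is induced by a map $T_\mu^\nu$. The unique geodesic from $\mu$ to $\nu$ is then $t\mapsto((1-t)I+tT_\mu^\nu)_\#\mu$. We set
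$$\mathrm{JKO}_{\gamma\mathcal H}(\nu)=\operatorname*{argmin}_\mu\ \mathcal H(\mu)+\tfrac1{2\gamma}W^2(\mu,\nu).$$
The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 3 The Forward Backward scheme under geodesic convexity

Our assumptions are those of [11] in the convex case, with B3′ in place of convexity along generalized geodesics.

- **A.** $V$ is convex and $\nabla V$ is $L$-Lipschitz.
- **B1.** $\mathcal H$ is proper and lower semicontinuous, with domain in $\mathcal P_2^r(\mathbb R^d)$.
- **B2.** $\mathrm{JKO}_{\gamma\mathcal H}(\nu)\ne\emptyset$ for all $\nu$.
- **B3′.** $\mathcal H$ is convex along geodesics.

We also assume that $\mathcal G$ has a minimizer $\mu_\star$. Given $\mu_0\in\mathcal P_2^r(\mathbb R^d)$ and $\eta=1-\gamma L\in(0,1)$, an *FB sequence* is any sequence satisfying
$$\nu_{n+1}=(I-\gamma\nabla V)_\#\mu_n,\qquad \mu_{n+1}\in \mathrm{JKO}_{\gamma\mathcal H}(\nu_{n+1}).$$
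All these measures are absolutely continuous, by B1 and because $I-\gamma\nabla V$ is bi-Lipschitz.

**Theorem 1 (Lower bound).** *For every $\alpha\in(0,1)$ there are $c_\alpha,\eta_\alpha>0$ with the following property. If $\eta\le\eta_\alpha$, there exist a dimension $d$, a functional $\mathcal H$ satisfying B1, B2 and B3′, and $\mu_0\in\mathcal P_2^r(\mathbb R^d)$ such that, for*
$$V(x)=\frac L2\sum_{i=1}^d\min(x_i,0)^2,$$
*every FB sequence and every minimizer $\mu_\star$ satisfy*
$$\mathcal G(\mu_n)-\mathcal G(\mu_\star)\ \ge\ c\,\frac{W^2(\mu_0,\mu_\star)}{\gamma\, n^{\alpha}}>0\qquad\text{for all }1\le n\le\exp(c_\alpha\eta^{-1/4}).$$

**Theorem 2 (Upper bound).** *Assume A, B1, B2, B3′ and $\gamma<1/L$. In every dimension, every FB sequence satisfies, for $n\ge1$,*
$$W(\mu_n,\mu_\star)\le e^{C\eta^{-1/4}}W(\mu_0,\mu_\star),\qquad \mathcal G(\mu_n)-\mathcal G(\mu_\star)\le e^{C\eta^{-1/4}}\,\frac{W^2(\mu_0,\mu_\star)}{\gamma n}.$$

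Taking $\alpha=1/2$ and the largest allowed $n$ in Theorem 1 gives the following.

**Corollary 3.** *Let $\mathcal C(\eta)$ be the smallest constant that can replace $1/2$ in (2) under A, B1, B2 and B3′, for all $d$ and $n$. Then $\log \mathcal C(\eta)=\Theta(\eta^{-1/4})$ as $\eta\to0$.*

In the proofs we replace $(V,\mathcal H)$ by $(\gamma V,\gamma\mathcal H)$, so that $\gamma=1$ and $L=1-\eta$. Define
$$B(x',x)=V(x')-V(x)-\langle\nabla V(x),x'-x\rangle,\qquad D(x',x)=\tfrac12|x'-x|^2-B(x',x).$$
Expanding $|x'-x+\nabla V(x)|^2$ shows that an FB step is exactly
$$\mu_{n+1}\in\operatorname*{argmin}_\mu\Big\{\mathcal G(\mu)+\min_{X'\sim\mu,\ X\sim\mu_n}\mathbb E\,D(X',X)\Big\}.\tag{3}$$

## 4 The lower bound

In this section $V$ is the squared hinge of Theorem 1. Write $x=a-b$ and $x'=a'-b'$ in terms of positive and negative parts. Then $B(x',x)=\frac L2|b-b'|^2+L\langle a',b\rangle$, and
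$$\begin{aligned}|x'-x|^2&=|a-a'|^2+|b-b'|^2+2\langle a,b'\rangle+2\langle a',b\rangle,\\ D(x',x)&=\tfrac12|a-a'|^2+\tfrac\eta2|b-b'|^2+\langle a,b'\rangle+\eta\langle a',b\rangle .\end{aligned}\tag{4}$$
Moving negative parts is thus almost free in (3). We first build a flat set of measures containing a long path on which optimal transport moves only positive parts, while (3) can move only negative parts. We then use such paths to lead the scheme away from $\mu_\star$.

### 4.1 A flat set with a cheap path

For $u\in\mathbb Z_q$, let $|u|$ be the cyclic distance from $u$ to $0$.

**Lemma 4.** *Let $q=2^J\ge8$, $\varepsilon>0$ and $\beta\ge1700J^2\varepsilon$. There exist points $(c_n)_{n\in\mathbb Z_q}$ of a Euclidean space with $c_0=0$, a finite set $\Omega$, a map $t:\Omega\to\mathbb Z_q$, a number $p\in[\eta\beta^2/2,\eta\beta^2]$, and affine isometries $\Xi_\omega:\operatorname{conv}\{c_n\}\to\mathbb R^d$, $\omega\in\Omega$, for some $d$, with the following properties. Write $\tau=|t(\omega)-t(\omega')|$.*

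1. *$|c_{n+1}-c_n|\le\varepsilon$. Up to a translation, two coordinates of $c_n$ are $\frac{\varepsilon q}{4\pi}(\cos\frac{2\pi n}q,\sin\frac{2\pi n}q)$.*
2. *$V(\Xi_\omega(z))$ does not depend on $z$. If $\omega\ne\omega'$, then $|\Xi_{\omega'}(z)-\Xi_\omega(x)|>|z-x|$.*
3. *$D(\Xi_{\omega'}(z),\Xi_\omega(x))\ge\frac12(|z-x|-\varepsilon\tau)_+^2+p\tau/5$.*
4. *If $\tau\ge1$, then $D(\Xi_{\omega'}(z),\Xi_\omega(c_n))\ge p$, and equality forces $z=c_{n\pm1}$. For each $n$, some permutation $\omega\mapsto\omega'$ of $\Omega$ gives equality with $z=c_{n+1}$ for all $\omega$.*

*Proof.* **Construction.** For $S\in\{1,2,4,\dots,q/2\}$ and $u\in\mathbb Z_q$, set
$$\iota_S(u)=\lfloor u/S\rfloor \bmod 2,\qquad g_S(u)=\operatorname{dist}(u+\tfrac12,S\mathbb Z).$$
Let $\kappa=(S,T,u_0,t_0)$ range over the $J^2q^2$ choices of two such scales and two shifts in $\mathbb Z_q$. An element of $\Omega$ is $\omega=(t,y)$, with $t\in\mathbb Z_q$ and one bit $y_\kappa\in\mathbb Z_2$ for each $\kappa$.

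Given $\omega$ and $n$, put $u=n-t$, $i=\iota_S(u+u_0)$ and $j=\iota_T(t+t_0)$. In $\mathbb R^4$, with canonical basis $(\mathbf e_{i,x})_{i,x\in\mathbb Z_2}$, let
$$A_\kappa=g_S(u+u_0)\,\mathbf e_{i,\,y_\kappa+ij},\qquad B_\kappa=g_T(t+t_0)\,(\mathbf e_{0,\,y_\kappa+1}+\mathbf e_{1,\,y_\kappa+j+1}).$$
With $O(u)=(1+\cos\frac{2\pi u}q,\,1+\sin\frac{2\pi u}q)$, define
$$a_\omega(c_n)=\Big(\frac{\varepsilon}{2Jq}(A_\kappa)_\kappa,\ \frac{\varepsilon q}{4\pi}O(u),\ 0\Big),\qquad b_\omega=\Big(\frac{\beta}{\sqrt2Jq}(B_\kappa)_\kappa,\ 0,\ \frac{\beta\,O(t)}{2\sin(\pi/q)}\Big).$$
These two vectors are nonnegative and have disjoint supports. The factor $1/(Jq)$ turns sums over $\kappa$ into averages.

To define the points $c_n$, let $\bar a(u)$ be the first vector with each $\mathbf e_{i,x}$ replaced by $\mathbf e_{i,0}$. It depends only on $u$. Set $c_n=\bar a(n)-\bar a(0)$. The function $g_S$ is 1-Lipschitz and equals $1/2$ on both sides of a jump of $\iota_S$. Hence $|\bar a(u+1)-\bar a(u)|\le\varepsilon$, which gives item 1.

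Since we average over $u_0$, the distance $|\bar a(u)-\bar a(u')|$ depends only on $u-u'$. For fixed $\omega$ and $\kappa$, the index $y_\kappa+ij$ is determined by $i$, so $|a_\omega(c_n)-a_\omega(c_m)|=|c_n-c_m|$. Thus $a_\omega$ extends to an affine isometry on the convex hull. We set $\Xi_\omega(z)=a_\omega(z)-b_\omega$.

For each $\kappa$ and $i$, the vector $a_\omega(z)$ uses at most one of $\mathbf e_{i,0}$ and $\mathbf e_{i,1}$. Forgetting the second index therefore does not increase distances between such vectors. For convex combinations $x=\sum x_nc_n$ and $z=\sum z_nc_n$, we get
$$|a_{\omega'}(z)-a_\omega(x)|\ge\Big|\sum z_n\bar a(n-t')-\sum x_n\bar a(n-t)\Big|\ge|z-x|-\varepsilon\tau.\tag{5}$$
The last two coordinates of $b_\omega$ give
$$|b_\omega-b_{\omega'}|\ge\beta\,\frac{\sin(\pi\tau/q)}{\sin(\pi/q)}\ge\frac2\pi\beta\tau .\tag{6}$$

**A parity obstruction.** Consider $(\omega,n)$ and $(\omega',n')$, and use primes for the objects attached to the second pair. We claim that
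$$\langle a,b'\rangle+\langle a',b\rangle\ge\varepsilon^2|u-u'|\,\tau.\tag{7}$$
By definition,
$$\begin{aligned}\langle A_\kappa,B'_\kappa\rangle&=g_S(u+u_0)\,g_T(t'+t_0)\,\mathbf 1\{y_\kappa+y'_\kappa+i(j+j')=1\},\\ \langle A'_\kappa,B_\kappa\rangle&=g_S(u'+u_0)\,g_T(t+t_0)\,\mathbf 1\{y_\kappa+y'_\kappa+i'(j+j')=1\}.\end{aligned}$$
The two parities add up to $(i+i')(j+j')$. If $i\ne i'$ and $j\ne j'$, one of the indicators is therefore equal to $1$, whatever the bits are. This is the parity argument of the CHSH game [2].

We may assume that $s=|u-u'|\ge1$ and $\tau\ge1$. Choose $S\in[s,2s)$. The interval $[s/4,3s/4]$ contains at least $s/3$ points of $\mathbb Z+\frac12$. So for a fraction at least $s/(3S)\ge1/6$ of the shifts $u_0$, we have $i\ne i'$ and both values of $g_S$ are at least $s/4$. The same holds for $t_0$, with $T\in[\tau,2\tau)$. The left side of (7) is thus at least
$$\frac{\varepsilon\beta}{2\sqrt2}\cdot\frac1{36J^2}\cdot\frac{s\tau}{16}\ge\varepsilon^2s\tau .$$

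**Item 2.** We have $V(\Xi_\omega(z))=\frac L2|b_\omega|^2$. The function $|\Xi_{\omega'}(z)-\Xi_\omega(x)|^2-|z-x|^2$ is affine in $x$ and affine in $z$, so it suffices to treat $x=c_n$ and $z=c_{n'}$. Let $r=|\bar a(u)-\bar a(u')|$. Then $r\le|a-a'|$ and $r\le\varepsilon|u-u'|$, so
$$|c_n-c_{n'}|^2\le(r+\varepsilon\tau)^2\le|a-a'|^2+2\varepsilon^2|u-u'|\tau+\varepsilon^2\tau^2 .$$
If $\omega\ne\omega'$, then $|b-b'|>\varepsilon\tau$. This follows from (6) when $\tau\ge1$, and from $g_T>0$ when $\tau=0$. We conclude by (4) and (7).

**Items 3 and 4.** Let $t'=t+1$. If $j\ne j'$, then $|B_\kappa-B_\kappa'|^2=1/2$ for all values of the bits. If $j=j'$, this quantity is smallest when $y'_\kappa=y_\kappa$, and is then at most $2$. The choice
$$y'_\kappa=y_\kappa+i(j+j')$$
therefore minimizes $\frac\eta2|b-b'|^2$. Call the minimum $p$. It does not depend on $\omega$, since we average over $t_0$, and it lies in $[\eta\beta^2/2,\eta\beta^2]$. This choice defines a permutation of $\Omega$ with $a_{\omega'}(c_{n+1})=a_\omega(c_n)$. Its cost in (4) is exactly $p$.

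By (6), we always have $\frac\eta2|b-b'|^2\ge p\tau/5$. Together with (4) and (5), this gives item 3. For $\tau\ge2$, (6) gives $\frac\eta2|b-b'|^2\ge2\cos^2(\pi/8)\,\eta\beta^2>p$. So $D\ge p$ whenever $\tau\ge1$, and equality requires $\tau=1$ and $a_{\omega'}(z)=a_\omega(c_n)$. The points $O(u)$ are distinct extreme points of a disc, so this forces $z=c_{n\pm1}$. ∎

### 4.2 The trajectory

We now chain $k$ copies of Lemma 4, which we call blocks. We work in $\mathbb R\times E_1\times\dots\times E_k$, where $E_j$ contains the points $c_i^j$ of block $j$. The components of a point $z$ are $z^0,\dots,z^k$.

Fix $\Lambda=4000^{1/\alpha}$, and set $P_1=(1,0,\dots,0)$ and $s_j=\frac18(100\Lambda)^{1-j}$. Given $P_j$, let $N_j$ be the power of two such that $\frac1{16}<N_js_j/|P_j|\le\frac18$. Block $j$ has parameters
$$q_j=8N_j,\qquad\varepsilon_j=\Lambda s_j,\qquad\beta_j=s_j/\sqrt{8\eta},\qquad\text{so that}\quad s_j^2/16\le p_j\le s_j^2/8.$$
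*Epoch $j$* consists of the points
$$\Big(1-\frac{i\,s_j}{|P_j|}\Big)P_j+c_i^j,\qquad i=0,\dots,N_j,$$
and $P_{j+1}$ is the last of them. Concatenating the epochs gives a sequence $x_0=P_1,x_1,\dots,x_N=P_{k+1}$.

By item 1, $0.4\,\varepsilon_jN_j\le|c^j_{N_j}|\le\varepsilon_jN_j$, so $\Lambda/40\le|P_{j+1}|/|P_j|\le\Lambda$. With $Y_j=s_j|P_j|$, it follows that
$$\frac1{4000}\le\frac{Y_{j+1}}{Y_j}\le\frac1{100},\qquad N_j\ge\Lambda^{j-1},\qquad q_j\le\Lambda^{4j}.\tag{8}$$
The hypothesis of Lemma 4 holds for all $j\le k$ as soon as $1700\,\Lambda(4k\log_2\Lambda)^2\le(8\eta)^{-1/2}$. We can therefore take
$$k=\lfloor c'_\alpha\,\eta^{-1/4}\rfloor\tag{9}$$
for some $c'_\alpha>0$.

Assign the value $0$ to the origin and the value $e_N=Y_{k+1}$ to $x_N$. Assign $e_n=e_{n+1}+s_j^2$ to $x_n$ when the step $n\to n+1$ lies in epoch $j$. Let $K=\operatorname{conv}\{0,x_0,\dots,x_N\}$, and let $\varphi$ be the largest convex function on $K$ lying below these values. It is continuous, and $0$ is its only minimizer.

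**Lemma 5.** *Let $\ell$ be an affine function of $z^0,\dots,z^j$ with $|\nabla\ell|\le s_j$. Assume that $\ell(x_n)\le e_n$ on epoch $j$, and that $\ell(P_{j+1})-\ell(0)\ge Y_{j+1}$. Then $\ell\le\varphi$ on $K$.*

*Proof.* A step of an epoch $l<j$ changes $\ell$ by at most $s_j(\Lambda+1)s_l\le s_l^2$. By backward induction, $\ell(x_n)\le e_n$ before epoch $j$.

After epoch $j$, the components $0,\dots,j$ of $x_n$ form a multiple of $P_{j+1}$. At $P_l$, $l>j$, the factor is some $\theta_l\ge(7/8)^{l-j-1}$, so $\theta_lY_{j+1}\ge Y_l$ by (8). Each step of epoch $l$ thus decreases $\ell$ by at least $\theta_lY_{j+1}s_l/|P_l|\ge s_l^2$. Passing from $x_N$ to $0$ decreases it by at least $Y_{k+1}$. So $\ell$ lies below all the assigned values. ∎

Let $\omega=(\omega_1,\dots,\omega_k)$ be uniform on the product of the sets $\Omega$. For $z\in K$, let $\mu_z$ be the law of
$$\Xi_\omega(z)=\big(z^0,\Xi_{\omega_1}(z^1),\dots,\Xi_{\omega_k}(z^k)\big).$$
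Since $z^0\ge0$, item 2 shows that $\int V d\mu_z$ is constant.

**Proposition 6.** *For $n<N$, the point $x_{n+1}$ is the unique minimizer over $K$ of $\varphi(z)+\frac12W^2(\mu_z,(I-\nabla V)_\#\mu_{x_n})$. Moreover $\varphi(x_{n+1})=e_{n+1}$.*

*Proof.* Let $x=x_n$ be the point of index $i<N_j$ in epoch $j$, and write $s=s_j$ and $q=q_j$. As in (3), we may replace $\frac12W^2$ by the optimal cost for $D$, which is a sum over the components. Use the permutation of item 4 in block $j$ and the identity in the other blocks. This shows that the objective at $x_{n+1}$ is at most
$$e_{n+1}+s^2/2+p_j=e_n-s^2/2+p_j=:v.$$
It suffices to prove, for all $\omega,\omega'$, that
$$\varphi(z)+D(\Xi_{\omega'}(z),\Xi_\omega(x))\ge v,\quad\text{with equality only if }z=x_{n+1}.\tag{10}$$

**Two minorants.** By item 1, there is an affine function $\vartheta$ on $E_j$, with $|\nabla\vartheta|\le2\sqrt2/\varepsilon_j$, such that
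$$\vartheta(c^j_m)=-\frac q{2\pi}\,\frac{\cos(\pi/4+2\pi m/q)}{\sin(\pi/4+2\pi i/q)}.$$
As a function of $m$, this is increasing on $[-1,N_j]$ and convex on $[0,N_j]$. Its slope is $1$ at $m=i$, and at most $\sqrt2$ everywhere. With $\hat P=P_j/|P_j|$, set
$$\ell(z)=e_n+s\langle\hat P,z-x\rangle,\qquad \ell'(z)=e_n+\frac s2\langle\hat P,z-x\rangle-\frac{s^2}2\big(\vartheta(z^j)-\vartheta(c_i^j)\big).$$
On epoch $j$, the function $\ell$ equals the assigned values. The function $\ell'$ lies below them, because $\vartheta(c^j_m)-\vartheta(c^j_i)\ge m-i$. We have $|\nabla\ell'|^2\le s^2/4+2s^2/\Lambda^2\le s^2/2$. From $0$ to $P_{j+1}$, the two functions increase by at least $\frac78Y_j$ and $\frac{7-\sqrt2}{16}Y_j$ respectively. Lemma 5 gives $\ell\le\varphi$ and $\ell'\le\varphi$. In particular $\varphi(x_{n+1})=e_{n+1}$.

**The other blocks.** Let $g$ be the gradient of either minorant, and let $D_l$ be the cost in component $l$. For $l\ne j$, we claim that
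$$\langle g^l,z^l-x^l\rangle+D_l\ge-\tfrac12|g^l|^2,\quad\text{with equality only if }z^l=x^l-g^l.\tag{11}$$
If $l=0$, or if $\tau=0$ in block $l$, this follows from $D_l\ge\frac12|z^l-x^l|^2$. If $\tau\ge1$, item 3 bounds the left side from below by $-\frac12|g^l|^2+\tau(p_l/5-|g^l|\varepsilon_l)$. The last term is positive. Indeed $g^l=0$ for $l>j$, while $|g^l|\varepsilon_l\le s_l^2/100<p_l/5$ for $l<j$.

**Block $j$.** If $\tau=0$ in block $j$, then (11) also holds for $l=j$. Using $\ell'$, the left side of (10) is at least $e_n-s^2/4>v$.

If $\tau\ge1$, then $\ell$, (11) and item 4 show that the left side of (10) is at least $v$. Equality requires $\varphi(z)=\ell(z)$, $z^l=x_{n+1}^l$ for $l\ne j$, and $z^j=c^j_{i\pm1}$. The choice $z^j=c^j_{i-1}$ is excluded, since it gives $\ell'(z)\ge e_n-s^2/2>e_n-s^2=\ell(z)$. ∎

### 4.3 Proof of Theorem 1

It remains to make the measures absolutely continuous. Let $U$ be uniform on the unit ball and independent of $\omega$. Let $\mu_z^\rho$ be the law of $\Xi_\omega(z)+\rho U$.

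Fix $x,z\in K$ and put $v_\omega=\Xi_\omega(z)-\Xi_\omega(x)$. For small $\rho$, uniformly in $x$ and $z$, all values of $\omega,\omega',U,U'$ satisfy
$$|\Xi_{\omega'}(z)+\rho U'-\Xi_\omega(x)-\rho U|^2\ge|z-x|^2+2\rho\langle v_{\omega'},U'\rangle-2\rho\langle v_\omega,U\rangle .$$
For $\omega=\omega'$, this is seen by expanding the square. For $\omega\ne\omega'$, it follows from item 2 and the compactness of $K$. The last two terms have mean zero under any coupling, so $W(\mu^\rho_x,\mu^\rho_z)\ge|x-z|$. The coupling $(\omega',U')=(\omega,U)$ gives equality.

Thus $z\mapsto\mu_z^\rho$ is an isometry, and it maps each segment to the unique geodesic between the images of its endpoints. Define $\mathcal H(\mu_z^\rho)=\varphi(z)$ for $z\in K$, and $\mathcal H=+\infty$ elsewhere. This functional satisfies B3′. It is continuous on its compact domain, so B1 and B2 hold and $\mathcal G$ has a minimizer. Take $\mu_0=\mu^\rho_{x_0}$.

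As $\rho\to0$, the objective of an FB step converges uniformly on $K\times K$ to the continuous objective of Proposition 6. By uniqueness and induction, the parameters of the first $N$ iterates converge to $x_1,\dots,x_N$, uniformly over FB sequences. Likewise, $\mathcal G(\mu_z^\rho)$ converges uniformly to $\varphi(z)$ plus a constant. For small $\rho$ we therefore have $\frac12\le W^2(\mu_0,\mu_\star)\le2$, and $\mathcal G(\mu_n)-\mathcal G(\mu_\star)\ge e_n/2$ for $1\le n\le N$.

Suppose that the step $n-1\to n$ lies in epoch $j$. The value assigned to $P_{j+1}$ is at least $Y_{j+1}/16$. By (8),
$$e_n\ge4000^{-j}/128\qquad\text{and}\qquad n\ge\Lambda^{j-2}.$$
Since $\Lambda^\alpha=4000$, this gives $e_n\ge cn^{-\alpha}$. Finally, (8) and (9) give $N\ge\Lambda^{k-1}\ge\exp(c_\alpha\eta^{-1/4})$ for small $\eta$. ∎

## 5 A matching non asymptotic analysis

We now prove Theorem 2, for a general potential $V$. The idea is that a cheap path such as the one above must bend at every pair of scales, and that a finite amount of energy cannot pay for this over more than $C\eta^{-1/4}$ dyadic scales.

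### 5.1 One step inequalities

Choose $X_n\sim\mu_n$ such that each pair $(X_n-\nabla V(X_n),X_{n+1})$ is an optimal coupling. For random vectors, norms and inner products are those of $L^2$, and $B$ and $D$ include an expectation. Set
$$h_n=X_{n+1}-X_n,\qquad b_n=\nabla V(X_{n+1})-\nabla V(X_n),\qquad a_n=h_n-b_n,\qquad U_n^w=T_{\mu_n}^w(X_n)-X_n .$$
Let also $D_n=D(X_{n+1},X_n)$, $e_n=\mathcal G(\mu_n)-\mathcal G(\mu_\star)$, $\delta_n=e_n-e_{n+1}$ and $W_n=W(\mu_n,\mu_\star)$.

Assumption A gives $\frac1{2L}|\nabla V(x')-\nabla V(x)|^2\le B(x',x)\le\frac L2|x'-x|^2$. Since $B(X_{n+1},X_n)+B(X_n,X_{n+1})=\langle h_n,b_n\rangle$, we obtain
$$2D_n\ge\|a_n\|^2+\eta\|b_n\|^2,\qquad \eta\|h_n\|^2\le2D_n,\qquad \|h_n\|^2\le2D_n+2\langle h_n,b_n\rangle,\qquad\|b_n\|^2\le\langle h_n,b_n\rangle.\tag{12}$$

**Lemma 7.** *We have $e_1+D_0\le W_0^2/2$. For $n\ge1$, $t\in[0,1]$ and $w$ in the domain of $\mathcal H$,*
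$$\delta_n\ge D_n+t\big(\mathcal G(\mu_n)-\mathcal G(w)\big)-\tfrac{t^2}2W^2(\mu_n,w),\tag{13}$$
$$\langle a_{n-1},U_n^w\rangle\ge\mathcal G(\mu_n)-\mathcal G(w)+B(X_n+U_n^w,X_n).\tag{14}$$

*Proof.* The functional $\mathcal G$ is convex along geodesics, and $D(x',x)\le\frac12|x'-x|^2$. Testing (3) with the law $\mu^t$ of $X_n+tU_n^w$ gives (13). Testing the first step with $\mu_\star$ gives the first claim.

Next, compare $\mu_n$ with $\mu^t$ in the JKO problem that defines $\mu_n$. With $\xi=X_n-X_{n-1}+\nabla V(X_{n-1})=a_{n-1}+\nabla V(X_n)$, we get
$$\tfrac12\|\xi\|^2\le t\big(\mathcal H(w)-\mathcal H(\mu_n)\big)+\tfrac12\|\xi+tU_n^w\|^2 .$$
Expanding the square, dividing by $t$ and letting $t\to0$ gives (14). ∎

In particular, $\eta\|h_n\|^2\le2\delta_n$ for $n\ge1$, and $\sum_{n\ge1}\delta_n\le e_1$.

### 5.2 A multiscale estimate

**Proposition 8.** *For $M\ge2$, let $\Gamma_M=\sum_{i\ge1}\delta_i(1+|i-M|)^{-3}$. Then*
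$$\sum_{n\ge M}\|h_n-a_{n-1}\|^2\le e^{C\eta^{-1/4}}\,\Gamma_M .$$

*Proof.* Let $J=\lceil C_0\eta^{-1/4}\rceil$, where $C_0$ is a large absolute constant. The constants $C$ in Steps 1 to 4 do not depend on $C_0$.

Within this proof we redefine $X_n=X_1$ and $\mu_n=\mu_1$ for $n\le0$, so that $h_n$ and $\delta_n$ vanish there. For sequences of random vectors, write $[x,y]=\sum_{n\ge M}\langle x_n,y_n\rangle$, $|x|^2=[x,x]$ and $x'_n=x_{n-1}$.

All our sums are invariant under shifts, up to boundary terms. Precisely, if $|y_n|\le\sum_{|i-n|\le k}\delta_i$, then shifting the index by at most $k$ changes $\sum_{n\ge M}y_n$ by at most $k(1+2k)^3\Gamma_M$. By (12) and Lemma 7, every summand below has such a bound, up to a factor polynomial in $1/\eta$ and in the lags. We write $A\preceq A'$ when
$$A\le A'+2^{CJ}\Gamma_M,$$
allowing an extra factor polynomial in the lags $k,l$ when these are free. The relation is preserved when the lags are averaged over geometric laws of mean at most $2^{8J}$.

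**Step 1: distances.** Let $u_k$ be the sequence $(U_n^{\mu_{n+k}})_n$, for $k\in\mathbb Z$. Define
$$\mathcal D=\sum_{n\ge M}D_n,\qquad\Theta=[h,b],\qquad\sigma(k)=\sum_{n\ge M}W^2(\mu_n,\mu_{n+k})-2k^2\mathcal D\quad(k\ge0).$$
By (12), $|h|^2\le2\mathcal D+2\Theta$ and $|b|^2\le\Theta$. We have
$$0\preceq\sigma(k)\preceq2k^2\Theta.\tag{15}$$
The first bound is the sum of (13) with $w=\mu_{n+k}$ and $t=1/k$. The second is the triangle inequality. Since $\|h_n+h_{n-1}\|\ge W(\mu_{n-1},\mu_{n+1})$, the parallelogram law gives
$$|h-h'|^2\preceq4|h|^2-8\mathcal D-\sigma(2)\preceq8\Theta.\tag{16}$$
As $h-a'=h-h'+b'$, **it suffices to prove that $\Theta\preceq0$.**

The pair $(X_n+u_{k,n},X_n+u_{l,n})$ is a coupling of $\mu_{n+k}$ and $\mu_{n+l}$. Hence
$$[u_k,u_l]\preceq2kl\,\mathcal D+\tfrac12\big(\sigma(|k|)+\sigma(|l|)-\sigma(|k-l|)\big).\tag{17}$$
This is the usual one sided comparison in nonnegative curvature [13].

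**Step 2: forward and backward velocities.** For $1\le j\le2J$, let $\tau_j$ be geometric on $\{1,2,\dots\}$ with mean $m_j=2^{5J+j}+\frac12$. Expectations below are over these variables. Define
$$\psi_j=\frac{\mathbb E\,u_{\tau_j}}{m_j}\ \ (j\text{ odd}),\qquad\psi_j=-\frac{\mathbb E\,u_{-\tau_j}}{m_j}\ \ (j\text{ even}),\qquad r_j=\mathbb E\,\sigma(\tau_j),\qquad v_j=\frac{r_j}{m_j(2m_j-1)}.$$
For independent geometric variables,
$$\mathbb E\,\sigma(|\tau_i-\tau_j|)=\frac{(m_i-1)r_i+(m_j-1)r_j}{m_i+m_j-1},\qquad\mathbb E\,\sigma(\tau_i+\tau_j)=\frac{m_ir_i-m_jr_j}{m_i-m_j}\quad(i\ne j).$$
The first identity follows from the lack of memory, and also holds for two independent copies of $\tau_i$. The second follows by multiplying generating functions. Substituting in (17) gives
$$(-1)^{i+j}\big([\psi_i,\psi_j]-2\mathcal D-\kappa_{ij}\big)\preceq0,\qquad\kappa_{ij}=\frac{(-2)^iv_i+(-2)^jv_j}{(-2)^i+(-2)^j}.\tag{18}$$
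In particular $0\le|\psi_j-\psi_{j+1}|^2\preceq3(v_j-v_{j+1})$. Set $v_{2J+1}=0$ and $\theta_l=v_l-v_{l+1}$. Using (15) for $l=2J$, we have $\theta_l\succeq0$ for all $l\le2J$.

Let $w_j=2\lceil j/2\rceil/(J(J+1))$. These weights sum to $1$ over each parity. Define
$$f=\sum_{j\text{ odd}}w_j\psi_j,\qquad g=\sum_{j\text{ even}}w_j\psi_j,\qquad Z=\sum_jw_jv_j=\sum_l\theta_l\sum_{j\le l}w_j .$$
Then $Z\succeq\sum_l\theta_l\,l^2/(4J^2)\succeq0$.

For $i\le j$ we have $\kappa_{ij}=v_j+(v_i-v_j)/(1+(-2)^{j-i})$. Also $w_j\le2j/J^2$. So for any coefficients with $|x_j|,|y_j|\le w_j$,
$$\sum_{i,j}x_iy_j\kappa_{ij}=\sum_l\theta_l\Big[\Big(\sum_{i\le l}x_i\Big)\Big(\sum_{j\le l}y_j\Big)+O\Big(\frac{l^2}{J^4}\Big)\Big],$$
where the remainder is at most $C\sum_{i\le l<j}w_iw_j2^{i-j}$.

In each of $|f|^2$, $|g|^2$, $|f-g|^2$ and $[f,f-g]$, the coefficient of $[\psi_i,\psi_j]$ is zero or has the sign $(-1)^{i+j}$, so (18) applies. The partial sums of the coefficients of $f-g$ are $w_l$ or $0$. Therefore
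$$\begin{gathered}|f|^2\preceq2\mathcal D+CZ,\qquad|f|^2+|g|^2\preceq4\mathcal D+(1+C/J^2)Z,\\ |f-g|^2\preceq CZ/J^2,\qquad[f,f-g]\preceq CZ/J.\end{gathered}\tag{19}$$

**Step 3: short lags.** For $1\le T\le4^J$ and a sequence $x$, define the averages
$$x^{+T}_n=\frac1T\sum_{i=0}^{T-1}x_{n+i},\qquad x^{-T}_n=\frac1T\sum_{i=1}^Tx_{n-i}.$$
For $k\ge1$, the pair $(X_{n-T},X_n+u_{k,n})$ is a coupling of $\mu_{n-T}$ and $\mu_{n+k}$. This gives
$$T[u_k,h^{-T}]\succeq2kT\mathcal D+\tfrac12\big(\sigma(k+T)-\sigma(k)\big)-T^2\Theta.$$
The same bound holds for $-T[u_{-k},h^{+T}]$, by reversing time.

By (15) and the lack of memory, $r_j\preceq2T^3\Theta/m_j+(1-1/m_j)^T\,\mathbb E\sigma(\tau_j+T)$. Hence $\mathbb E\sigma(\tau_j+T)\succeq(1+T/m_j)r_j-4T^3\Theta/m_j$. Averaging over $k$ and $j$, we obtain
$$[f,h']\succeq2\mathcal D-C2^{-J}\Theta,\qquad[f,h^{-T}]+[g,h^{+T}]\succeq4\mathcal D+(1-2^{-J})Z-C2^{-J}\Theta.\tag{20}$$
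The first bound and (19) give $|h'-f|^2\preceq C(\Theta+Z)$. By (16) and $|b|^2\le\Theta$, the same holds with $h$ or $a'$ in place of $h'$. Writing $[a',f-g]=[a'-f,f-g]+[f,f-g]$, and using (19) and Young's inequality, we get
$$|h-f|^2\preceq C(\Theta+Z),\qquad[a',f-g]\preceq C(\Theta+Z)/J.\tag{21}$$

We now use the convexity of $V$. For any $u$ and any index $i$,
$$\langle u,\nabla V(X_i)-\nabla V(X_n)\rangle=B(X_n+u,X_n)+B(X_n,X_i)-B(X_n+u,X_i).$$
Dropping the last term and applying (14) gives
$$\langle u_{k,n},\nabla V(X_i)-\nabla V(X_n)\rangle\le\langle a_{n-1},u_{k,n}\rangle-(e_n-e_{n+k})+B(X_n,X_i).\tag{22}$$
The term $B(X_n,X_{n\pm T})$ is at most its symmetrization, which is a sum of $T^2$ products
$$\langle h_i,b_j\rangle=\langle h_j,b_j\rangle+\langle h_i-h_j,b_j\rangle,\qquad|i-j|<T.$$
By (16), it follows that $\sum_{n\ge M}B(X_n,X_{n\pm T})\preceq CT^3\Theta$.

Let $E=\sum_{n\ge M}\delta_n$. Up to boundary terms, $\sum_{n\ge M}(e_n-e_{n+k})$ equals $kE$. Sum (22) over $n$ and average over $k$ and $j$. The three choices ($k>0$, $i=n+T$), ($k<0$, $i=n-T$) and ($k<0$, $i=n$) give
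$$T[f,b^{+T}]\preceq[a',f]-E+\frac{CT^3\Theta}{2^{5J}},\qquad T[g,b^{-T}]\preceq E-[a',g]+\frac{CT^3\Theta}{2^{5J}},\qquad0\preceq E-[a',g].$$
Combining these with (21), we get
$$[f,b]\preceq\frac CJ(\Theta+Z),\qquad[f,b^{+T}]+[g,b^{-T}]\preceq C2^{-J}(\Theta+Z)\quad\text{for }2^J\le T\le4^J.\tag{23}$$
Since $\Theta=[f,b]+[h-f,b]$, the bounds (21) and (23) and Young's inequality give, for $C_0$ large,
$$\Theta\preceq C(Z+|b|^2).\tag{24}$$

**Step 4: a second average over scales.** Let $x^\pm$ be the mean of $x^{\pm T}$ over the $J$ values $T=2^J,2^{J+1},\dots,2^{2J-1}$. At frequency $\zeta$, put $\lambda=|1-e^{\mathrm i\zeta}|$. The Fourier multiplier of $x\mapsto x^{-T}-x^{+T}$ has modulus
$$\frac{|1-e^{\mathrm iT\zeta}|^2}{T\lambda}\le\min\Big(T\lambda,\frac4{T\lambda}\Big).$$
The sum of the right side over all dyadic $T$ is at most $8$. Plancherel's theorem, applied to $(b_n\mathbf 1_{n\ge M-4^J})_n$, yields
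$$|b^--b^+|^2\preceq64|b|^2/J^2.\tag{25}$$

Now decompose
$$[f,h^-]+[g,h^+]=\big([f,a^-]+[g,a^+]\big)+\big([f,b^+]+[g,b^-]\big)+[f-g,b^--b^+].$$
For the first group, Jensen's inequality, (12) and (19) give
$$[f,a^-]+[g,a^+]\preceq\tfrac12\big(|f|^2+|g|^2\big)+|a|^2\preceq4\mathcal D+\big(\tfrac12+C/J^2\big)Z-\eta|b|^2 .$$
The second group is bounded by (23). For the last term, (19), (25) and Young's inequality give
$$[f-g,b^--b^+]\preceq\frac\eta2|b|^2+\frac{C}{\eta J^4}Z .$$
This is where the exponent $1/4$ appears. We compare with (20) and use $\eta J^4\ge C_0^4$. For $C_0$ large,
$$\tfrac14Z+\tfrac\eta2|b|^2\preceq C2^{-J}\Theta .$$
By (24), $\Theta\preceq C\eta^{-1}2^{-J}\Theta$. The coefficient is at most $1/2$ for $C_0$ large, because $\eta^{-1}\le J^4$. Since $\Theta$ is finite, $\Theta\preceq0$. ∎

### 5.3 Proof of Theorem 2

Fix $N\ge2$, and let $R=\max_{0\le n\le N}W_n$. Apply (13) with $w=\mu_\star$ and $t=2/(n+2)$. By induction, as in [9],
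$$e_n\le\frac{2R^2}{n+1}\qquad(1\le n\le N).\tag{26}$$
Since also $e_n\le W_0^2/2$, we have $e_n\le W_0R/\sqrt n$.

To bound $R$, we use the optimality of each step to control the next one, as in Savaré's approach to the proximal scheme [12, 6]. Let $y_n=\|h_n-a_{n-1}\|$. By (14), $\langle a_{n-1},U_n^{\mu_\star}\rangle\ge0$. Hence, for $n\ge2$,
$$W_{n+1}\le\|U_n^{\mu_\star}-h_n\|\le\big(W_n^2+\|a_{n-1}\|^2\big)^{1/2}+y_n.$$
By (12) and Lemma 7, $\sum_{n\ge1}\|a_n\|^2\le W_0^2$ and $W_1,W_2\le3W_0/\sqrt\eta$. Iterating the last inequality gives
$$R\le4W_0/\sqrt\eta+\sum_{2\le n<N}y_n .$$

Let $A=e^{C\eta^{-1/4}}$ be the constant of Proposition 8. Then $y_2^2+y_3^2\le Ae_1$. For each power of two $m$ with $2\le m\le N$,
$$\Big(\sum_{2m\le n<4m}y_n\Big)^2\le2m\sum_{n\ge2m}y_n^2\le2A\sum_{M=m}^{2m-1}\Gamma_M\le CA\Big(e_{m/2}+\frac{e_1}{m^2}\Big)\le\frac{CAW_0R}{\sqrt m}.$$
Taking square roots and summing over $m$, we find $R\le4W_0/\sqrt\eta+C\sqrt{AW_0R}$. Thus $R\le(8/\sqrt\eta+CA)W_0$. This bound does not depend on $N$, and (26) completes the proof. ∎

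## 6 Conclusion

Convexity along generalized geodesics is what makes the rate of the FB scheme uniform over the range $\gamma<1/L$. Under ordinary geodesic convexity, a step such as $\gamma=1/(2L)$ loses only an absolute constant. The worst case constant, however, grows like $\exp(\Theta((1-\gamma L)^{-1/4}))$ as $\gamma$ approaches $1/L$.

Our examples use a specially built functional $\mathcal H$, in a dimension that grows with $1/(1-\gamma L)$. The optimal constant in a fixed dimension, or for specific families such as Gaussian or product measures, remains open.
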